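# Pointwise deconvolution with unknown unimodal or log-concave errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density of Sobolev regularity $\delta>1/2$ is estimated at a point from $n$ noisy observations and $M$ observations of the noise. The noise density is bounded and has its mode in a fixed interval. The modulus of its characteristic function is only assumed to exceed a small multiple of $(1+|u|)^{-\gamma}$, with $\gamma>1$. The known rate in $M$ is $M^{-\min(1,(2\delta-1)/\theta)}$ with $\theta=2\gamma$. We show that, up to a factor $M^{o(1)}$ and for $n$ larger than a power of $M$, the minimax rate has this form with $\theta=\min(2\gamma,4\gamma-3)$ for unimodal errors and $\theta=\min(2\gamma,(8\gamma-5)/3)$ for log-concave errors. If $\delta\le\gamma-1/4$, the rate is determined jointly in $n$ and $M$, without restriction on $n$.

**Résumé.** *Déconvolution ponctuelle avec erreurs unimodales ou log-concaves de loi inconnue.* Pour un signal de régularité Sobolev et un bruit de densité bornée, de mode borné et de fonction caractéristique minorée en module par un petit multiple de $(1+|u|)^{-\gamma}$, $\gamma>1$, nous déterminons l'exposant minimax en la taille de l'échantillon de bruit, lorsque l'échantillon principal est assez grand.

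## 1. Introduction

We work in the convolution model
$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$
where all variables are independent, the $X_j$ have density $f$ and the $\varepsilon_j$ have density $f_\varepsilon$. Neither density is known. Besides the $Y_j$, an independent sample $\varepsilon_{-1},\dots,\varepsilon_{-M}$ from $f_\varepsilon$ is available. The target is $f(x)$ for a given $x$.

Neumann [13] proposed to divide by the empirical characteristic function of the noise wherever its modulus exceeds $M^{-1/2}$. The integrated risk of such estimators is studied in [13], [9] and [4], and the pointwise risk by Comte and Lacour [3]. If $f$ lies in a Sobolev ball of regularity $\delta>1/2$ and the noise is ordinary smooth of order $\gamma$, they bound the mean squared error by a multiple of
$$n^{-\frac{2\delta-1}{2\delta+2\gamma}}+M^{-\min\left(1,\frac{2\delta-1}{2\gamma}\right)}(\log M)^{\mathbf 1_{\delta=\gamma+1/2}}. \tag{2}$$
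Their derivation of (2) uses only the lower bound on $|f_\varepsilon^*|$. Later work covers quantiles [5], confidence bands [11] and data-driven estimation of linear functionals in the multiplicative model [10]. These procedures also divide by an empirical transform of the noise. For the global risk in a Gaussian model, Hoffmann and Reiß [8] showed that denoising a sparse operator before inverting it can improve the rate.

This note determines how far the exponent of $M$ in (2) can be improved when the errors are unimodal or log-concave. For $\delta<\gamma+1/2$, there is a polynomial gain exactly when $\gamma<3/2$ in the first case and $\gamma<5/2$ in the second. To our knowledge, these thresholds and the corresponding exponents are new. The gain from unimodality does not occur for the integrated risk.

The upper bound rests on estimating $f_\varepsilon^*$ in $L^4$. It combines the sparsity underlying wavelet thresholding [6], Maurey's empirical method as used in [14], and a one-step correction in the spirit of [1]. The lower bound hides oscillations in a steep flank of the noise density, using moment-matching priors as in [12] and [2].

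**Notations.** We write $t^*(u)=\int e^{-iux}t(x)dx$, $\langle u\rangle=(1+u^2)^{1/2}$, $\varphi=f_\varepsilon^*$ and $L=\log M$. Positive constants $c,C$ may change from line to line and do not depend on $n$, $M$, $x$ or the densities within the stated classes. The relation $a\asymp b$ means $cb\le a\le Cb$. Throughout, $M$ is larger than a constant.

## 2. Estimation procedure

For $\delta>1/2$ and $l>0$, let $\mathcal A$ be the set of continuous densities with $\int|f^*(u)|^2\langle u\rangle^{2\delta}du\le l$. For $\gamma>1$, $0<k_0\le1$ and $B>0$, consider the assumptions:

**(H1)** $|\varphi(u)|\ge k_0\langle u\rangle^{-\gamma}$ for all $u\in\mathbb R$.

**(H2)** $f_\varepsilon\le B$, and $f_\varepsilon$ has a mode in $[-B,B]$.

Let $\mathcal E_1$ be the set of unimodal densities satisfying (H1) and (H2), and $\mathcal E_2\subset\mathcal E_1$ the set of log-concave ones. For $q\in\{1,2\}$, put
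$$\theta=\min\Big(2\gamma,\;2\gamma-1+\frac{2(\gamma-1)}{2q-1}\Big),\qquad \bar\theta=\max(\theta,2\delta-1),$$
$$v=\frac{2\delta-1}{\bar\theta},\qquad \alpha=\frac{2\delta-1}{2\delta+2\gamma}.$$

We split the noise sample into two halves. The first half is used to estimate $\varphi$ on each band $J_m=\{m/2<|u|\le m\}$, where $m\in[2,M]$ is a power of two. Set
$$\sigma=\sigma_m=(mM)^{-1/2},\qquad r=r_m=m^{-1/q}\sigma^{1-1/q},$$
so that $1/M\le\sigma\le r\le1/m$.

Let $\psi$ be a real even Schwartz function such that $\psi^*(s)=1$ for $1/2\le|s|\le1$ and $\psi^*(s)=0$ unless $1/4\le|s|\le2$. Poisson's summation formula gives
$$\varphi(u)=\sum_{j\in\mathbb Z}\beta_je^{-iju/m}\quad(u\in J_m),\qquad \beta_j=\mathbb E\,\psi(m\varepsilon_{-1}-j). \tag{3}$$
Let $\hat\beta_j$ be the empirical version of $\beta_j$ on the first half. From now on, vectors are real and indexed by $|j|\le Q:=M^3$.

Let $\mathcal G=\{2\pi k/(4Q+1):0\le k\le4Q\}$. For $1\le N\le M$, put $\lambda_N=4\sqrt{L/N}$ and let $\mathcal T_N$ consist of the vectors
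$$t_j=\operatorname{sign}(y_j)(|y_j|-\lambda_N)_+,\qquad y_j=\frac1N\sum_{k=1}^N\operatorname{Re}(\omega e^{-ijs_k}), \tag{4}$$
where $\omega\in\{\pm1,\pm i\}$ and $s_1,\dots,s_N\in\mathcal G$. We add the coordinate vectors to $\mathcal T_1$. Define
$$\|h\|_{\mathcal T}=\max_{N\le M}\max_{t\in\mathcal T_N}\frac{|t\cdot h|}{\sigma\|t\|_2\sqrt{NL}+NL/M},\qquad \operatorname{pen}(h)=\sum_{|j|\le Q}\min(|h_j|,\sigma).$$
Let $\tilde\beta$ be a measurable minimizer of $h\mapsto\|h-\hat\beta\|_{\mathcal T}+\operatorname{pen}(h)/(Lr)$.

On $J_m$, set $\varphi^\circ(u)=\sum_{|j|\le Q}\tilde\beta_je^{-iju/m}$. On $[-1,1]$, let $\varphi^\circ$ be the empirical characteristic function of the first half. Let $\tilde\varphi(u)$ be a point of the annulus $\{k_0\langle u\rangle^{-\gamma}\le|z|\le1\}$ nearest to $\varphi^\circ(u)$. By (H1), $|\tilde\varphi-\varphi|\le2|\varphi^\circ-\varphi|$.

Finally, let $\check\varphi$ and $\hat f_Y^*$ be the empirical versions of $\varphi$ on the second half and of $f_Y^*=f^*\varphi$ on the $Y_j$. Let $m_0$ be the largest power of two not exceeding $\min(n^{1/(2\delta+2\gamma)},M^{1/\bar\theta})$. The plug-in estimator ($k=0$) and the corrected estimator ($k=1$) are
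$$\hat f_k(x)=\operatorname{Re}\frac1{2\pi}\int_{-m_0}^{m_0}e^{iux}\hat f_Y^*(u)K_k(u)\,du,\qquad K_k=\frac1{\tilde\varphi}-k\,\mathbf 1_{|u|>1}\frac{\check\varphi-\tilde\varphi}{\tilde\varphi^2}. \tag{5}$$

## 3. Study of the minimax pointwise risk

We first describe the accuracy of $\tilde\varphi$.

**Proposition 3.1.** *Let $f_\varepsilon\in\mathcal E_q$. With probability at least $1-M^{-4\gamma-3}$, for all powers of two $m\in[2,M]$,*
$$\sup_{J_m}|\tilde\varphi-\varphi|\le CL^2r_m,\qquad \frac1m\int_{J_m}|\tilde\varphi-\varphi|^4\le CL^{12}(r_m\sigma_m)^2.$$

For large $m$, $r_m\sigma_m$ is much smaller than $1/M$. Most values of $\varphi$ in the band are then estimated far more accurately than by the empirical characteristic function.

**Theorem 3.2.** *Let $1<\gamma<q+1/2$. Uniformly over $\mathcal A\times\mathcal E_q$,*
$$\mathbb E(\hat f_k(x)-f(x))^2\le C\big(n^{-\alpha}+L^{13}M^{-v}\big)$$
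*in each of the following cases:*

1. *$k=0$ and $\delta\le\gamma-1/(4q)$, for every $n\ge1$;*
2. *$k=1$ and $n\ge M^{(4\gamma+2\delta)/\bar\theta-1}$, for every $\delta>1/2$.*

Let $R_q(n,M)=\inf_{\hat f}\sup_{\mathcal A\times\mathcal E_q}\mathbb E(\hat f(x)-f(x))^2$, where the infimum is over all estimators based on both samples.

**Theorem 3.3.** *Let $\gamma>1$ and $B\ge\max(2,\gamma)$, and let $k_0$ be smaller than a positive constant depending only on $\gamma$. For every $\eta>0$ there is $c>0$ such that, for all large $M$ and all $n\ge1$,*
$$R_q(n,M)\ge c\big(n^{-\alpha}+M^{-1}+M^{-(2\delta-1)/\theta-\eta}\big).$$

Combining these theorems with (2) gives the following.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3,*
$$R_q(n,M)\asymp n^{-\frac{2\delta-1}{2\delta+2\gamma}}+M^{-\min\left(1,\frac{2\delta-1}{\theta}\right)+o(1)}\qquad(M\to\infty),$$
*with $\theta$ as in Table 1. This holds uniformly in $n\ge1$ if $\gamma\ge q+1/2$, or $\delta\le\gamma-1/(4q)$, or $\delta\ge\gamma+1/2$. Otherwise it holds for $n\ge M^{(4\gamma+2\delta)/\bar\theta-1}$.*

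| | $1<\gamma<3/2$ | $3/2\le\gamma<5/2$ | $\gamma\ge5/2$ |
|---|---|---|---|
| Bound (2) | $2\gamma$ | $2\gamma$ | $2\gamma$ |
| Unimodal errors | $4\gamma-3$ | $2\gamma$ | $2\gamma$ |
| Log-concave errors | $(8\gamma-5)/3$ | $(8\gamma-5)/3$ | $2\gamma$ |

*Table 1: Values of $\theta$ in the rate $M^{-\min(1,(2\delta-1)/\theta)}$.*

For instance, take $\gamma=5/4$ and $\delta=1$. The term $M^{-2/5}$ in (2) becomes $M^{-1/2}$ for unimodal errors and $M^{-3/5}$ for log-concave errors. The bound (2) reaches the known-noise rate with $n^{5/9}$ preliminary measurements, whereas $n^{4/9+o(1)}$ and $n^{10/27+o(1)}$ are necessary and sufficient in the two classes.

The gain depends on both the estimator and the loss.

**Proposition 3.5.** *Under the assumptions of Theorem 3.3, the following hold for every $n$.*

1. *For Gamma errors of shape $\gamma$ and scale $1$, which belong to $\mathcal E_2$, the estimator of [3] with any deterministic cutoff has maximal pointwise risk over $\mathcal A$ at least $cM^{-(2\delta-1)/(2\gamma)}$.*
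2. *The minimax integrated squared risk over $\mathcal A\times\mathcal E_1$ is at least $cM^{-\delta/\gamma}$.*

For $\delta\le\gamma$, the last rate is the one attained without any shape constraint [4].

The results have three limitations.

- The joint rate for moderate $n$ remains open when $\gamma<q+1/2$ and $\gamma-1/(4q)<\delta<\gamma+1/2$.
- Theorem 3.2 still applies if one also imposes $|\varphi|\le k_1\langle u\rangle^{-\gamma}$, as in [3]. However, for $\gamma<q+1/2$ our least favourable densities violate this condition, so we do not claim optimality in that smaller class.
- The minimization defining $\tilde\beta$ is not meant as a practical algorithm.

## 4. Proof of Proposition 3.1

**Step 1: sparsity.** We show that
$$\operatorname{pen}(\beta)\le CLr,\qquad \sum_{|j|>Q}|\beta_j|\le C\sigma. \tag{6}$$
Since $\psi^*$ vanishes near $0$, there are Schwartz functions with $\Psi_1'=\psi$ and $\Psi_2''=\psi$. By unimodality, $f_\varepsilon$ has total variation at most $2B$. Also
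$$\beta_j=-\frac1m\int\Psi_1(mx-j)\,df_\varepsilon(x).$$
Hence $\sum_j|\beta_j|\le C/m$, which is the first bound for $q=1$.

By unimodality and (H2), $f_\varepsilon(x)\le1/(|x|-B)$ for $|x|>B$. The variation of $f_\varepsilon$ on $\{|x|>Q/(2m)\}$ is therefore at most $C/M^2$. For the other $x$, $\sum_{|j|>Q}|\Psi_1(mx-j)|\le C/Q$. This proves the second bound.

Now let $q=2$ and $f_\varepsilon=e^{-V}$, with $V$ convex and lower semicontinuous. Put $\ell=m^2r$, so that $m/\ell=r/\sigma\ge1$, and define
$$V_\ell(x)=\inf_y\{V(y)+\ell|x-y|\},\qquad g=e^{-V_\ell}.$$
The function $V_\ell$ is convex and $\ell$-Lipschitz. It equals $V$ on the interval where $V$ has a subgradient in $[-\ell,\ell]$, and it is affine with slopes $-\ell$ and $\ell$ to the left and right of that interval. Thus $g\le B$ and
$$0\le g(x)-f_\varepsilon(x)\le B\sum_ke^{-\ell|x-x_k|},$$
where the $x_k$ are the finite endpoints of the interval.

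Write $\beta_j=\beta_j'+\beta_j''$, with $\beta'_j=\int\psi(mx-j)g(x)dx$. The derivative $g'=-V_\ell'g$ has total variation at most $4B\ell$. Two integrations by parts give $\sum|\beta'_j|\le C\ell/m^2=Cr$. Moreover,
$$|\beta''_j|\le\frac Cm\sum_k\Big(e^{-\ell|j-mx_k|/(2m)}+\langle j-mx_k\rangle^{-2}\Big).$$
The indices within distance $2Lr/\sigma$ of some $mx_k$ contribute at most $CLr$ to $\operatorname{pen}(\beta'')$. The others contribute at most $C(r\sigma+\sigma/(mr))\le Cr$. Since $\operatorname{pen}$ is subadditive, (6) follows.

**Step 2: deviations.** Let $t\in\mathcal T_N$. Since $\|t\|_\infty\le1$ and $\sup_y\sum_j|\psi(y-j)|<\infty$, the variable $\sum_jt_j\psi(m\varepsilon_{-1}-j)$ is bounded by $C$. By (H2) and the Cauchy–Schwarz inequality, its variance is at most $C\|t\|_2^2/m$. Bernstein's inequality yields
$$\mathbb P\Big(|t\cdot(\hat\beta-\beta)|>C(\sigma\|t\|_2\sqrt y+y/M)\Big)\le2e^{-y}.$$
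We have $|\mathcal T_N|\le M^{6N}$. Take $y$ to be a large multiple of $NL$ and sum over $t$, $N$ and $m$. With the stated probability, $\|\hat\beta-\beta\|_{\mathcal T}\le C$ for all $m$. We work on this event.

Put $h=\tilde\beta-\beta$. Comparing the criterion at $\tilde\beta$ and at $\beta$ gives $\|h\|_{\mathcal T}\le C$ and $\operatorname{pen}(h)\le CLr$. The coordinate vectors give $\|h\|_\infty\le CL\sigma$. Consequently,
$$\|h\|_1\le CL\operatorname{pen}(h)\le R:=CL^2r. \tag{7}$$

**Step 3: level sets.** Let $H(s)=\sum_jh_je^{-ijs}$. Fix $\omega\in\{\pm1,\pm i\}$ and $\lambda\ge\lambda_*:=L^3\sqrt{r\sigma}$. Set
$$U=\{s\in\mathcal G:\operatorname{Re}(\omega H(s))\ge\lambda\},\qquad p=|U|/|\mathcal G|.$$
Suppose $p>0$, so that $\lambda\le R$. The vector $a_j=|U|^{-1}\sum_{s\in U}\operatorname{Re}(\omega e^{-ijs})$ satisfies $a\cdot h\ge\lambda$. Parseval's identity on $\mathcal G$ gives $\|a\|_2^2\le1/p$.

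Take $N=\lceil256LR^2/\lambda^2\rceil$. Then $\lambda_N\le\lambda/(4R)$ and $N\le Cr/(L\sigma)\le M$. Draw $s_1,\dots,s_N$ independently and uniformly in $U$. By Hoeffding's inequality, the vector $y$ in (4) satisfies $\|y-a\|_\infty\le\lambda_N$ with probability at least $1-2(2Q+1)M^{-8}>0$.

For such a draw, the vector $t\in\mathcal T_N$ satisfies $|t_j|\le|a_j|$ and $|t_j-a_j|\le2\lambda_N$. Therefore
$$\lambda/2\le a\cdot h-2\lambda_NR\le t\cdot h\le C\big(\sigma\sqrt{NL/p}+NL/M\big).$$
Since $r\le1/m\le\sigma^3M^2$, we have $NL/M\le Cr/(\sigma M)\le C\sqrt{r\sigma}\le C\lambda/L^3$. This term is absorbed by the left-hand side, and we obtain
$$p\le CL^6(r\sigma)^2\lambda^{-4}.$$

Integrating against $\lambda^3d\lambda$ for $\lambda_*\le\lambda\le R$, and using $p\le1$ below $\lambda_*$, gives
$$\frac1{2\pi}\int_{-\pi}^{\pi}|H|^4=\frac1{|\mathcal G|}\sum_{s\in\mathcal G}|H(s)|^4\le CL^{12}(r\sigma)^2. \tag{8}$$
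The equality holds because $|H|^4$ is a trigonometric polynomial of degree at most $4Q$. By (3) and (6), $|\tilde\varphi(u)-\varphi(u)|\le2|H(u/m)|+C\sigma$ on $J_m$. The proposition follows from (7) and (8). ∎

## 5. Proof of Theorem 3.2

Since $\theta>1$, we have $m_0\le M$ and $|\hat f_k(x)|\le CM^{2\gamma+1}$. The complement of the event in Proposition 3.1 thus contributes at most $C/M$. That event depends only on the first half of the noise sample, and we work on it.

Put $\Delta=\varphi-\tilde\varphi$. For $2\le m\le m_0$, set
$$e_m=m^{2\gamma}r_m\sigma_m=(m^\theta/M)^{1-1/(2q)}\le1.$$
Both $e_m^2$ and $m^{2\gamma-1}/M$ are at most $m^\theta/M$, and $m^{1-2\delta+\theta}/M\le M^{-v}$. Define
$$T_p=\int_{1<|u|\le m_0}\langle u\rangle^{-2\delta}|\Delta/\tilde\varphi|^p\,du.$$
Proposition 3.1 and the bound $|\tilde\varphi|\ge k_0\langle u\rangle^{-\gamma}$ give, with sums over powers of two,
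$$T_4\le CL^{12}\sum_{m\le m_0}m^{1-2\delta}e_m^2\le CL^{13}M^{-v},\qquad T_2\le CL^6\sum_{m\le m_0}m^{1-2\delta}e_m. \tag{9}$$

Given the noise sample, the variance of $\hat f_k(x)$ is at most $Cn^{-1}\int_{-m_0}^{m_0}|K_k|^2$, by Plancherel's identity and $f_Y\le B$. Its bias is the real part of
$$\frac1{2\pi}\int e^{iux}f^*(u)\big(K_k(u)\varphi(u)\mathbf 1_{|u|\le m_0}-1\big)du.$$
By the Cauchy–Schwarz inequality, the range $|u|>m_0$ contributes at most $Cm_0^{1-2\delta}\le C(n^{-\alpha}+M^{-v})$ to the squared bias. The range $|u|\le1$ contributes at most $C/M$ in expectation. It remains to treat $1<|u|\le m_0$ and the variance.

**Case 1.** Here $K_0\varphi-1=\Delta/\tilde\varphi$, which contributes at most $CT_2$. The variance is at most $Cm_0^{2\gamma+1}/n\le Cn^{-\alpha}$. If $\delta\le\gamma-1/(4q)$, then $m^{1-2\delta}e_m$ is nondecreasing in $m$ and equals $M^{-v}$ at $m=M^{1/\theta}$. Hence $T_2\le CL^7M^{-v}$.

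**Case 2.** Here
$$K_1\varphi-1=-\frac{\Delta^2}{\tilde\varphi^2}-\frac{\varphi(\check\varphi-\varphi)}{\tilde\varphi^2}.$$
The first term contributes at most $CT_4$. The second is centred given the first half of the noise sample. By Plancherel's identity, (H2) and the uniform bound in Proposition 3.1, its contribution is at most
$$\frac CM\int_{1<|u|\le m_0}\frac{|f^*\varphi|^2}{|\tilde\varphi|^4}\le\frac{CL^4}M\max_{m\le m_0}m^{2\gamma-2\delta}(1+m^{2\gamma}r_m^2).$$
The right-hand side equals $CL^4\max_{m\le m_0}m^{1-2\delta}(m^{2\gamma-1}/M+e_m^2)$, which is at most $CL^4M^{-v}$.

For the variance, we use $|\Delta/\tilde\varphi|^2\le1+|\Delta/\tilde\varphi|^4$, the bound $\mathbb E|\check\varphi-\varphi|^2\le C/M$, and $\langle u\rangle^{2\gamma}/n\le C\langle u\rangle^{-2\delta}$ for $|u|\le m_0$. Its expectation over the second half is at most
$$C\Big(\frac{m_0^{2\gamma+1}}n+T_4+\frac{m_0^{4\gamma+1}}{nM}\Big).$$
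The condition on $n$ makes the last fraction at most $M^{-v}$. Together with (9), this completes the proof. ∎

## 6. Proof of Theorem 3.3

Since $\mathcal A$ is translation invariant, we take $x=0$. Let $f_0^*(u)=(1-|u|/u_0)_+^2$, with $u_0\le1$ so small that $\int|f_0^*|^2\langle u\rangle^{2\delta}\le l/8$. Then
$$f_0(x)=\frac{2u_0}{\pi}\,\frac{u_0x-\sin(u_0x)}{(u_0x)^3}\asymp\frac1{1+x^2}.$$
Fix a smooth nonzero function $\chi\ge0$ supported in $[1,2]$. If $h^*$ is $C^2$ with compact support, then
$$(1+x^2)|h(x)|\le\|h^*\|_1+\|(h^*)''\|_1. \tag{10}$$
Let $G_t$ be the Gamma density with shape $\gamma$ and scale $1+t$. It belongs to $\mathcal E_2$ for small $t\ge0$.

**Step 1: the terms $n^{-\alpha}$ and $M^{-1}$.** These follow from standard two-point arguments; compare [7] and [13]. For $m\ge1$, define
$$f_\pm^*(u)=f_0^*(u)\pm A\chi(|u|/m),\qquad A=c_1m^{-\delta-1/2}. \tag{11}$$
For small $c_1$, (10) shows that $f_\pm\ge f_0/2$, and $f_\pm\in\mathcal A$. Also $f_+(0)-f_-(0)\asymp m^{1/2-\delta}$. Since $f_-*G_0\ge c/(1+x^2)$, Plancherel's identity bounds the chi-square divergence between $f_+*G_0$ and $f_-*G_0$ by $CA^2m^{1-2\gamma}$. Taking $m=n^{1/(2\delta+2\gamma)}$ gives the term $n^{-\alpha}$.

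Next, the signal–noise pairs $(f_0*G_t,G_0)$ and $(f_0*G_0,G_t)$ give the same law to $Y_1$. The Kullback divergence between $G_0$ and $G_t$ is $O(t^2)$. The function $\partial_t(f_0*G_t)|_{t=0}$ has a nonzero Fourier transform, so it is nonzero at some point, which we translate to $0$. Taking $t=M^{-1/2}$ gives the term $M^{-1}$.

**Step 2: a noise density with a steep flank.** From now on, let $m=M^{1/\theta+\eta}$ and put
$$a=q-\tfrac12,\qquad S=m^{\min(1,(\gamma-1)/a)},\qquad \ell=m/S.$$
Then
$$m^{1-\gamma}\le S^{-a},\qquad \ell m^{-2\gamma}=m^{-\theta}. \tag{12}$$
Let $c_0=\min(1,\gamma-1)/4$ and $I=[c_0/\ell,3c_0/\ell]$. We construct a log-concave density $g_0$ that satisfies (H2) and is smooth on $(0,\infty)$. With $\varphi_0=g_0^*$ and constants depending only on $\gamma$, it will satisfy
$$g_0\asymp1,\qquad(\log g_0)'\asymp\ell,\qquad-(\log g_0)''\asymp\ell^2\qquad\text{on }I, \tag{13}$$
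$$|\varphi_0|\ge c\langle u\rangle^{-\gamma}\ \text{ and }\ |\varphi_0'|+|\varphi_0''|\le C|\varphi_0|\ \text{ on }\mathbb R,\qquad |\varphi_0|\asymp m^{-\gamma}\ \text{ on }[m,2m]. \tag{14}$$

If $\gamma\ge q+1/2$, then $\ell=1$ and $g_0=G_0$ has these properties. Otherwise $\ell\to\infty$ and $S^{-a}=m^{1-\gamma}$, and we take
$$g_0(x)=c_me^{-x}F(\ell x+1/S)\mathbf 1_{x\ge0},\qquad F(y)=\int_0^ys^{a-1}e^{-s}ds.$$
The normalizing constant $c_m$ tends to $1/F(\infty)$, so $g_0\le1+o(1)$. The function $(F/F')(y)=y\int_0^1s^{a-1}e^{y(1-s)}ds$ has a positive derivative. Hence $(\log F)''<0$, which gives log-concavity and (13). Since $(\log g_0)'(1)<0$ for large $m$, the mode lies in $[0,1]$.

To prove (14), let $\operatorname{Re}z\ge1/2$ and $\zeta=(z+\ell)/m$. Integration by parts gives
$$z\int_0^\infty e^{-zx}F(\ell x+1/S)dx=S^{-a}e^{-1/S}\Big[a_S+\int_0^\infty e^{-\zeta t}(1+t)^{a-1}dt\Big], \tag{15}$$
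where $a_S=S^ae^{1/S}F(1/S)\to1/a$. Consider
$$J(\zeta)=\int_0^\infty\frac{e^{-\zeta t}}{\sqrt{1+t}}\,dt=\frac1{\sqrt\pi}\int_0^\infty\frac{s^{-1/2}e^{-s}}{\zeta+s}\,ds.$$
The numbers $1/(\zeta+s)$ lie in a single quadrant of the right half-plane. Thus $\operatorname{Re}J\ge0$ and $|J|\asymp\min(|\zeta|^{-1/2},|\zeta|^{-1})$.

For $a=1/2$, the bracket in (15) is $a_S+J$. For $a=3/2$, it is $(a_S\zeta+1+J/2)/\zeta$, whose numerator has real part at least $1$. In both cases its modulus is of order $1+|\zeta|^{-a}$. It follows that
$$\Big|\int_0^\infty e^{-zx}F(\ell x+1/S)dx\Big|\asymp\frac{m^{1-\gamma}+(1+|z|/\ell)^{-a}}{|z|}.$$

Take $z=1+iu$. For $\ell\le|u|\le m$, we have $(\ell/|u|)^a=m^{1-\gamma}(m/|u|)^a\ge|u|^{1-\gamma}$, because $a\ge\gamma-1$. The remaining bounds on $|\varphi_0|$ in (14) are immediate. The derivative bounds follow from Cauchy's estimates on discs of radius $1/2$.

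**Step 3: perturbation of the noise.** Let $b\ge0$ be smooth and even, supported in $(-c_0,c_0)$, with $\int b=1$. For $j\in\mathcal J=\mathbb Z\cap[S,2S]$, put
$$b_j(x)=2\ell\,b(\ell x-2c_0)\sin\big(j(\ell x-2c_0)\big).$$
With $\kappa=1/\log m$ and $\xi\in[-1,1]^{\mathcal J}$, let
$$g_\xi=g_0+\kappa m^{-\gamma}\sum_{j\in\mathcal J}\xi_jb_j.$$
Each $b_j$ is supported in $I$ and has integral zero, and $\|g_\xi-g_0\|_\infty\le Cm^{1-\gamma}$. So every $g_\xi$ is a density, and $g_\xi\ge c$ on $I$.

We have $g_\xi^*=\varphi_0(1+\kappa Z_\xi)$, where $Z_\xi=\rho\sum_j\xi_jd_j$ and
$$\rho(u)=\frac{-i\,e^{-2ic_0u/\ell}}{m^{\gamma}\varphi_0(u)},\qquad d_j(u)=b^*(u/\ell-j)-b^*(u/\ell+j)\in\mathbb R.$$
The sum $\sum_j|d_j|$ is bounded, and it is $O((|u|/\ell)^{-\gamma})$ for $|u|\ge4m$. By (14), $|Z_\xi|\le C$ on $\mathbb R$. Hence $|g_\xi^*|\ge|\varphi_0|/2$, and (H1) holds. Similarly, $Z_\xi'$ and $Z_\xi''$ are bounded on $[-2m,2m]$. On $[-2,2]$, the functions $Z_\xi,Z_\xi',Z_\xi''$ are $O(m^{-p})$ for every $p$, since $S$ is a positive power of $m$.

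Now suppose that the $\xi_j$ are independent and centred, and let $P(y)=\sum_j\xi_j\sin(jy)$. Hoeffding's inequality on a grid of mesh $S^{-2}$ shows that $\|P\|_\infty\le C\sqrt{S\log S}$ with probability tending to one. Bernstein's inequality for trigonometric polynomials gives $\|P^{(p)}\|_\infty\le(2S)^p\|P\|_\infty$. On this event, by (12), for $0\le p\le q$,
$$\|(g_\xi-g_0)^{(p)}\|_\infty\le C\kappa\sqrt{\log S}\;m^{1-\gamma}S^{p-1/2}\ell^p=o(\ell^p).$$
By (13), $g_\xi$ is then increasing on $I$, and $(\log g_\xi)''<0$ on $I$ if $q=2$. It equals $g_0$ outside a compact subset of the interior of $I$. Therefore
$$\mathbb P(g_\xi\in\mathcal E_q)\to1. \tag{16}$$

**Step 4: the signals.** Fix an even integer $D\ge2$ with $D\theta\eta>1/\theta+\eta$. Put $w(u)=\chi(u/m)\rho(u)^{-D}$ for $u\ge0$, and $w(-u)=\overline{w(u)}$. By (14), $w,w',w''$ are bounded. With $A$ as in (11), define the real function $f_\xi$ by
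$$f_\xi^*=\frac{f_0^*+Aw}{1+\kappa Z_\xi}. \tag{17}$$
Then $f_\xi^*(0)=1$, and the Sobolev constraint holds if $c_1$ is small.

To check positivity, let $\chi_0$ be smooth and even, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Write $f_\xi=f_0+f_0*h_1+h_2$, where
$$h_1^*=\chi_0\big((1+\kappa Z_\xi)^{-1}-1\big),\qquad h_2^*=Aw(1+\kappa Z_\xi)^{-1}.$$
By (10), $(1+x^2)|h_1|=O(m^{-p})$ for every $p$, and the same then holds for $f_0*h_1$. Also $(1+x^2)|h_2|\le CAm\to0$. Thus $f_\xi\in\mathcal A$ for every $\xi$.

By (17), $f_\xi*g_\xi$ does not depend on $\xi$. The sample $Y_1,\dots,Y_n$ therefore carries no information on $\xi$, whatever the value of $n$.

**Step 5: separation.** Let $\mu_0$ and $\mu_1$ be the laws of the mean of $D$ independent random signs, conditioned on their product being $-1$ and $1$ respectively. These laws are centred. Their moments of order less than $D$ agree, and those of order $D$ differ by $c_D=2D!/D^D$.

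Let $\nu=\mu_1-\mu_0$ and $\mu_t=\mu_0+t\nu$ for $0\le t\le1$. Write $E_t$ for expectation when the $\xi_j$ are i.i.d. with law $\mu_t$. Expanding the geometric series gives, uniformly in $u$,
$$(E_1-E_0)\frac1{1+\kappa Z_\xi}=c_D\kappa^D\rho^D\sum_jd_j^D+O(\kappa^{D+1}).$$
Since $D$ is even and $d_j\ge1/2$ on $[\ell j,\ell(j+1)]$, we have $\int\chi(u/m)\sum_jd_j^D\,du\asymp m$. Consequently,
$$d:=E_1h_2(0)-E_0h_2(0)\asymp A\kappa^Dm\asymp\kappa^Dm^{1/2-\delta}.$$

Changing one $\xi_j$ changes $h_2(0)$ by at most $CA\ell$. By the Efron–Stein inequality, its variance is at most $CA^2m^2/S=o(d^2)$. Since $(f_0*h_1)(0)=o(d)$, under the prior $\mu_k^{\otimes\mathcal J}$, for $k=0,1$,
$$\mathbb P\big(|f_\xi(0)-f_0(0)-E_kh_2(0)|\le d/4\big)\to1. \tag{18}$$

**Step 6: the noise sample cannot distinguish the priors.** Let $T$ be a $[0,1]$-valued function of the noise sample, and let $\Phi(\xi)=\mathbb E_\xi T$ be its expectation under $g_\xi^{\otimes M}$. Differentiating the product prior one coordinate at a time gives
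$$\frac d{dt}E_t\Phi(\xi)=E_t\,\mathbb E_\xi\Big[T\sum_jW_j\Big],$$
where
$$W_j=\int\prod_{k=1}^M\Big(1+(y-\xi_j)\kappa m^{-\gamma}\frac{b_j}{g_\xi}(\varepsilon_{-k})\Big)\nu(dy).$$
Indeed, the product is the likelihood ratio for replacing $\xi_j$ by $y$.

Put $\Gamma_{jj'}=\kappa^2m^{-2\gamma}\int b_jb_{j'}/g_\xi$ and $c_{p,j}=\int(y-\xi_j)^p\nu(dy)$. Then $c_{p,j}=0$ for $p<D$, and $|c_{p,j}|\le2^{p+1}$. Since $\int b_j=0$,
$$\mathbb E_\xi W_jW_{j'}=\sum_{p=D}^M\binom Mpc_{p,j}c_{p,j'}(\Gamma_{jj'})^p.$$

Orthogonality of the sines, the bound $g_\xi\ge c$ on $I$ and (12) show that the matrix $\Gamma$ has operator norm at most $\Lambda=Cm^{-\theta}$. For $p\ge2$, this implies
$$\sum_{j,j'}|\Gamma_{jj'}|^p\le\Lambda^{p-2}\sum_{j,j'}\Gamma_{jj'}^2\le|\mathcal J|\Lambda^p.$$
Hence, uniformly in $\xi$,
$$\mathbb E_\xi\Big(\sum_jW_j\Big)^2\le4|\mathcal J|\sum_{p\ge D}(4M\Lambda)^p\le CmM^{-D\theta\eta}\to0.$$
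Apply the Cauchy–Schwarz inequality and integrate over $t$. The total variation distance between the two mixture laws of the noise sample tends to zero. By Step 4, the same holds for the full data, uniformly in $n$.

**Conclusion.** Given an estimator, consider the test that chooses the nearer of the two values $f_0(0)+E_kh_2(0)$. By Step 6, it errs with probability at least $1/2-o(1)$ under one of the priors. By (16) and (18), there is then a pair in $\mathcal A\times\mathcal E_q$ for which the estimation error is at least $d/4$ with probability at least $1/2-o(1)$. Thus
$$R_q(n,M)\ge cm^{1-2\delta}(\log m)^{-2D}.$$
Since $m=M^{1/\theta+\eta}$ and $\eta>0$ is arbitrary, the theorem follows. ∎

## 7. Proof of Proposition 3.5

1. The estimator of [3] has the form (5), with a multiplier $K$ that depends only on the noise sample and satisfies $|K|\le\sqrt M$. Take $f_\pm$ from (11) with $m=(4M)^{1/(2\gamma)}$. Then $|KG_0^*|\le1/2$ for $|u|\ge m$. Whatever the cutoff, the expectations of the estimator at $0$ under $f_+$ and $f_-$ differ by at most half of $f_+(0)-f_-(0)$. One of the two biases therefore has modulus at least $cm^{1/2-\delta}$.

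2. In Step 3 of Section 6, take instead $\ell=1$, $g_0=G_0$, $m=\lceil M^{1/(2\gamma)}\rceil$, $\mathcal J=\{m\}$, $\xi\in\{0,1\}$ and a small constant $\kappa$. Since $\|(g_1-g_0)'\|_\infty\le Cm^{1-\gamma}\to0$, both densities belong to $\mathcal E_1$. Their chi-square divergence is at most $C/M$.

   Define two signals by (17), with $w(u)=\chi(|u|-m+1)$ and $A=c_1m^{-\delta}$. As in Step 4, they belong to $\mathcal A$ and give the same law to $Y_1$. On the support of $w$ we have $|Z_1|\ge c$, so their squared $L^2$ distance is at least $cm^{-2\delta}$. The two-point bound gives $cM^{-\delta/\gamma}$. ∎
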